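# The smoothing threshold in the ℓ₁ solution of linear inequalities with a noisy right-hand side

Claude

*Autonomous unpublished manuscript*

The Huber continuation method of Pinar and Chen can stop with an $\ell_1$ solution of an inconsistent system $Ax\le b$ only after its smoothing parameter has fallen below a threshold. The worst-case order of this threshold is determined when $A$ is an arbitrary $m\times n$ matrix of rank $n$ and the entries of $b$ carry independent uniform noise of width $\sigma$. For fixed $n\ge2$ and a fixed confidence level, the order is $\sigma m^{-\lfloor n/2\rfloor-1}$. It cannot be improved by any other convex row-by-row smoothing of the same curvature that is chosen independently of the noise and has the slope of the plus function outside $[-\sigma,\sigma]$. If the terms of the objective may carry arbitrary positive weights, the order becomes $\sigma m^{-n-1}$. We also construct sparse integer matrices with condition number at most 20 for which the threshold is exponentially small in $n$ for every $b$ in a cube of side 2.

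## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that the system
$$Ax\le b \tag{1}$$
may have no solution. Write $a_i$ for the rows of $A$, $r(x)=Ax-b$ for the residual, and $z_+=\max\{0,z\}$. An $\ell_1$ solution of (1) is a solution of

**[P]**
$$\min_x\ \sum_{i=1}^m (r_i(x))_+ .$$

Pinar & Chen (1999) replace $z_+$ by a Huber function $p(z,\gamma)$ or by a shifted version $q(z,\gamma)$. The derivatives with respect to $z$ are
$$p'(z,\gamma)=\min\{1,(z/\gamma)_+\},\qquad q'(z,\gamma)=p'(z+\gamma,2\gamma).$$
Their method reduces $\gamma$ until an exact solution can be recovered from the smoothed problem. They prove that this happens at some positive $\gamma$, with no assumption on $A$, but the proof gives no estimate of this value. In their experiments it was mostly between $10^{-2}$ and $10^{-4}$, occasionally $10^{-8}$, and apparently unrelated to conditioning.

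We ask how far this result can be made quantitative while keeping $A$ arbitrary. No bound can hold for all $b$, because $b$ may be arbitrarily close to a tie between two dual solutions. We therefore let $b$ carry noise of size $\sigma$ and leave $A$ untouched. For $A$ of rank $n$, our results are the following.

1. Let $n$ be fixed, and let the entries of $b$ be independent with unimodal densities bounded by $1/\sigma$. Then the threshold is below $t$ with probability $O(m^{\lfloor n/2\rfloor+1}t/\sigma)$, uniformly in $A$.
2. For $n\ge2$ and uniform noise, this order is attained with probability arbitrarily close to one. A single system serves for $p$, for $q$, and for every smoothing in the class described in Theorem 3.
3. If the terms of **P** may have arbitrary positive weights, the sharp exponent for uniform noise is $n+1$.
4. When $n$ grows, the threshold can be exponentially small throughout a cube of right-hand sides, even if $A$ is sparse and well-conditioned and has bounded integer entries.

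The existence of a threshold goes back to Mangasarian & Meyer (1979). González-Sanz & Nutz (2024) give an exact formula for it in terms of the vertices of the feasible polytope, which here is that of the dual problem. Friedlander *et al* (2025) study such thresholds for random cost vectors. For polytopes with 0/1 vertices, isolation lemmas show that a random cost vector is unlikely to be near a tie (Mulmuley *et al* (1987), Beier & Vöcking (2006)); see Friedlander (2026) for stability radii in that setting. These lemmas do not apply to the dual of **P**, whose edges can be arbitrarily short. Spielman & Teng (2003) obtain polynomial bounds on the accuracy needed for termination in linear programming, but they perturb the matrix as well.

For an arbitrary unperturbed matrix, the only earlier estimate in terms of $m$ and $n$ that we know is the elementary union bound, which has exponent $n+1$. We know of no earlier matching example for either exponent. Our constructions use known polyhedral approximations of a parabola, which are credited in Section 4.

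Section 2 relates the threshold to perturbations of $b$. Section 3 proves the bound that holds for every $A$. Section 4 constructs systems that attain it and treats the weighted problem. Section 5 gives the well-conditioned example.

## 2. The smoothed problem and duality

With $e$ the vector of ones, the dual of **P** is

**[D]**
$$\text{minimize } b^Ty\quad\text{s.t. } A^Ty=0,\quad 0\le y\le e .$$

Both problems always have solutions. A point $x$ and a feasible $y$ form an optimal pair if and only if, for all $i$,
$$r_i(x)\le0\ \text{ if } y_i<1,\qquad r_i(x)\ge0\ \text{ if } y_i>0 \tag{2}$$
(Pinar & Chen (1999), Theorem 1). Thus, for any one dual solution $y$, conditions (2) describe the solution set $X(b)$ of **P**.

A *smoothing of reach $h$* is a list $\varphi=(\varphi_1,\dots,\varphi_m)$ of differentiable convex functions such that $\varphi_i'(z)=0$ for $z\le-h$ and $\varphi_i'(z)=1$ for $z\ge h$. It has *curvature at most $1/\gamma$* if every $\varphi_i'$ is Lipschitz with constant $1/\gamma$. Both $p(\cdot,\gamma)$ and $q(\cdot,\gamma)$ have reach $\gamma$ and curvature at most $1/\gamma$.

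The smoothed problem is to minimize $\sum_i\varphi_i(r_i(x))$. It amounts to minimizing $\sum_i\varphi_i(z_i)$ over the polyhedron of all $z\ge-he$ such that $z\ge r(x)$ for some $x$. The objective is coercive there, so a minimizer $\hat x$ exists. The vector
$$\hat y_i=\varphi_i'(r_i(\hat x)),\qquad i=1,\dots,m,$$
is feasible in **D**. We call $\varphi$ *exact* for $b$ if $\hat y$ solves **D** for some minimizer $\hat x$.

LEMMA 1 If $\varphi$ has reach $h$, then for every minimizer $\hat x$ the pair $(\hat x,\hat y)$ is optimal for some right-hand side $b'$ with $\|b'-b\|_\infty\le h$.

*Proof.* Let $b_i'-b_i$ be the point of $[-h,h]$ nearest to $r_i(\hat x)$. The new residual is negative only if $\hat y_i=0$ and positive only if $\hat y_i=1$. Hence (2) holds. □

For $p$ and $q$, the vector $\hat y$ is the unique minimizer of $b^Ty+\gamma\psi(y)$ over the feasible set of **D**, where $\psi(y)=\frac12y^Ty$ and $\psi(y)=y^Ty-e^Ty$, respectively (Pinar & Chen (1999), Section 2). A common minimizer of $b^Ty$ and $b^Ty+\gamma\psi(y)$ minimizes all their convex combinations. Therefore exactness at $\gamma$ implies exactness at all smaller parameters.

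We define the *thresholds* $\gamma_p(b)$ and $\gamma_q(b)$ as the suprema of the parameters at which $p$ and $q$ are exact. On an inconsistent system, the continuation method stops only when it has found a point satisfying (2) with $y=\hat y$. Its final parameter is thus at most the threshold, whatever the rule for reducing $\gamma$.

### 2.1 The margin of a right-hand side

From now on $A$ has rank $n$ and $m>n$. For a rank-deficient matrix one may keep a maximal independent set of columns, since this does not change the set of residuals.

A *basis* is a set $B$ of $n$ independent rows. Put $x_B(b)=A_B^{-1}b_B$, and call $B$ *optimal* if $x_B(b)\in X(b)$. By (2), $X(b)$ is a pointed polyhedron whose vertices are the points $x_B(b)$ with $B$ optimal. For $i\notin B$ define $g_{B,i}\in\mathbb R^m$ by
$$g_{B,i}^Tb=a_iA_B^{-1}b_B-b_i=r_i(x_B(b)).$$
This vector satisfies $A^Tg_{B,i}=0$ and is supported in $B\cup\{i\}$. The *margin* of $b$ is
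$$\Delta(b)=\min\left\{\frac{|g_{B,i}^Tb|}{\|g_{B,i}\|_1}\ :\ B\text{ optimal},\ i\notin B\right\}. \tag{3}$$
The *tight set* of a point $x$ is $\{i: r_i(x)=0\}$.

LEMMA 2 Let $\|b'-b\|_\infty<\Delta(b)$. Then **D** has the same unique solution for $b$ and $b'$. The same tight sets occur in $X(b)$ and $X(b')$, and each is contained in a basis.

*Proof.* Let $y^*$ solve **D** for $b$, and let $B$ be optimal for $b$. By (3), the residuals outside $B$ have the same nonzero signs at $x_B(b)$ and $x_B(b')$. Hence $(x_B(b'),y^*)$ is optimal for $b'$. These signs determine a dual solution outside $B$, and $A^Ty=0$ determines the rest. This proves uniqueness, and shows that $X(b')$ is described by (2) with $y=y^*$.

Let $x'$ be a vertex of $X(b')$, and choose a linear function maximized on $X(b')$ only at $x'$. The two solution sets have the same recession cone, so this function attains its maximum on $X(b)$ at a vertex $x_B(b)$. Near $x_B(b')$, the set $X(b')$ is a translate of $X(b)$ near $x_B(b)$. Thus $x'=x_B(b')$, and the optimal bases for $b$ and $b'$ coincide.

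At every vertex the tight set is exactly its basis. In both polyhedra the tight sets are therefore the sets $I$ with $\{i:0<y_i^*<1\}\subseteq I\subseteq B$ for some optimal $B$. □

Pinar and Chen also use a second, smaller threshold $\bar\gamma$. Call the *pattern* of $x$ the partition of the rows according to whether $r_i(x)<0$, $0\le r_i(x)\le\gamma$ or $r_i(x)>\gamma$, and call the middle rows *active*. Below $\bar\gamma$, the collection of patterns of the minimizers for $p$ no longer changes. The margin bounds both thresholds from below.

THEOREM 1 Every smoothing of reach less than $\Delta(b)$ is exact. For $p$ with $0<\gamma<\Delta(b)$, the collection of patterns of the minimizers does not depend on $\gamma$, and the active rows at every minimizer are linearly independent.

*Proof.* By Lemmas 1 and 2, every minimizer has $\hat y=y^*$, the unique dual solution. This proves the first statement. Consequently $x$ is a minimizer for $p$ if and only if $p'(r_i(x),\gamma)=y_i^*$ for all $i$. By (2) and Lemma 2, this says that $x\in X(b+\gamma y^*)$. The active rows are those that are tight for $b+\gamma y^*$, and $y^*$ determines the class of every other row. Now apply Lemma 2. □

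## 3. Behaviour of the threshold under noise

By the upper bound theorem (McMullen (1970)), an $n$-dimensional polytope with at most $m$ facets has at most
$$V=V(m,n)=\binom{m-\lceil n/2\rceil}{\lfloor n/2\rfloor}+\binom{m-\lfloor n/2\rfloor-1}{\lceil n/2\rceil-1}\le 2\binom{m}{\lfloor n/2\rfloor}$$
vertices. The $m$ hyperplanes $r_i(x)=0$ can have $\binom mn$ vertices in all. We show that when one entry of $b$ varies, the $\ell_1$ solutions stay, on average, in a few cells formed by the other hyperplanes. The upper bound theorem can then be applied to each cell.

Call $b$ *generic* if it lies on none of the hyperplanes $g_{B,i}^Tb=0$. These hyperplanes divide $\mathbb R^m$ into finitely many open regions. By Lemma 2 the dual solution $y(b)$ is unique and constant in each region. By continuity it remains optimal on the closure.

For the next two lemmas, let $b$ be uniform in an open box $\Omega$ with side lengths $\ell_1,\dots,\ell_m$. Let $S_j$ be the intersection of $\Omega$ with the line through $b$ in the $j$th coordinate direction. Almost surely, $S_j$ lies in none of the hyperplanes and passes from one region to the next through the relative interior of a common facet. Let $\Lambda_j$ be the sum of the $\ell_\infty$ norms of the jumps of $y$ along $S_j$.

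The first lemma charges all jumps to the monotone decrease of single coordinates, in the manner of the isolation lemmas.

LEMMA 3 We have $\displaystyle\sum_j\frac{\mathbb E\Lambda_j}{\ell_j}\le\sqrt{n+1}\sum_j\frac1{\ell_j}$.

*Proof.* Let $F$ be a common facet of two regions and $\nu^F$ its unit normal. The dual solutions $y,y'$ of the two regions are both optimal on $F$. Hence $y-y'$ is orthogonal to the hyperplane spanned by $F$, and $y-y'=\pm\lambda_F\nu^F$ with $\lambda_F\ge0$.

Put $\pi_F=\mathrm{vol}_{m-1}(F\cap\Omega)/\mathrm{vol}_m(\Omega)$. Projecting along the $j$th axis shows that $S_j$ meets $F$ with probability $\ell_j\pi_F|\nu_j^F|$. Since $\nu^F$ has at most $n+1$ nonzero entries,
$$\sum_j\frac{\mathbb E\Lambda_j}{\ell_j}=\sum_F\pi_F\lambda_F\|\nu^F\|_1\|\nu^F\|_\infty\le\sqrt{n+1}\sum_F\pi_F\lambda_F .$$

Optimality gives $(b-b')^T(y(b)-y(b'))\le0$ for generic $b,b'$. Thus $y_j$ is monotone along $S_j$, and its total variation is at most 1. Taking expectations, we get $\ell_j\sum_F\pi_F\lambda_F(\nu_j^F)^2\le1$. Dividing by $\ell_j$ and summing over $j$ gives $\sum_F\pi_F\lambda_F\le\sum_j1/\ell_j$. □

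Let $N_j$ be the number of points $b'\in S_j$ with $\Delta(b')=0$.

LEMMA 4 Almost surely, $N_j\le(1+\Lambda_j)V$.

*Proof.* The non-generic points cut $S_j$ into finitely many intervals, on each of which $y$ is constant. Going along $S_j$, group these greedily into maximal consecutive blocks in which no coordinate of $y$ takes both of the values 0 and 1. Between the first interval of one block and the first interval of the next, some coordinate takes both values. So there are at most $1+\Lambda_j$ blocks.

Fix a block. For each $i\ne j$ impose $r_i(x)\le0$ if $y_i<1$ throughout the block. Otherwise $y_i>0$ throughout, and we impose $r_i(x)\ge0$. These $m-1$ inequalities do not involve $b_j$, so they define a fixed polyhedron $Q$. By (2), $X(b')\subseteq Q$ for every $b'$ in the closure of the block.

Suppose that such a point $b'$ has margin zero. Then $g^Tb'=0$ for some $g=g_{B,i}$ with $B$ optimal. Since $S_j$ does not lie in this hyperplane, $g_j\neq0$. Hence $j\in B\cup\{i\}$ and $a_j$ is a combination of the other $n$ rows in this set. Those rows are therefore independent. They are tight at $x=x_B(b')$, so $x$ is a vertex of $Q$. Row $j$ is tight too, so this vertex determines $b'$ through $b_j'=a_jx$.

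It remains to count the vertices of $Q$. Since $b$ is generic, exactly $n$ inequalities are tight at each of them. Thus $Q$, if it has a vertex, is pointed and $n$-dimensional. One further inequality makes it bounded without removing a vertex. Hence $Q$ has at most $V$ vertices. □

THEOREM 2 Let $A$ be any $m\times n$ matrix of rank $n<m$. Let $b_1,\dots,b_m$ be independent, with unimodal densities bounded by $1/\sigma$. Then, for all $t>0$,
$$\Pr\{\Delta(b)\le t\}\le5(n+1)^{3/2}\,m\,V(m,n)\,\frac t\sigma. \tag{4}$$

*Proof.* First let $b$ be uniform in $\Omega$. Suppose that $b$ is generic and $\Delta(b)\le t$. Let $g=g_{B,i}$ attain the minimum in (3), and choose $j$ with $|g_j|=\|g\|_\infty$. Then $|g^Tb|\le(n+1)t|g_j|$.

Move $b_j$ in the direction that decreases $|g^Tb|$. Within distance $(n+1)t$, some residual of $x_B$ outside $B$ vanishes for the first time. By (2), $B$ is still optimal there, so the margin there is zero. Thus $b$ is within $(n+1)t$ of an endpoint of $S_j$ or of one of the points counted by $N_j$. Given the other entries of $b$, this has probability at most $2(n+1)t(N_j+1)/\ell_j$.

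Sum over $j$ and use Lemmas 3 and 4 together with $V\ge2$. We obtain
$$\Pr\{\Delta(b)\le t\}\le2(n+1)t\,\bigl(1+V+V\sqrt{n+1}\bigr)\sum_j\frac1{\ell_j}\le5(n+1)^{3/2}Vt\sum_j\frac1{\ell_j}. \tag{5}$$

A unimodal density $f$ is a mixture of the uniform densities on the intervals $\{f>s\}$. If such an interval has length $\ell(s)$, its weight is $\ell(s)\,ds$. The mean of $1/\ell$ is therefore at most $\sup f\le1/\sigma$. Averaging (5) over these mixtures proves (4). □

By Theorem 1, the same estimate holds for $\gamma_p$ and $\gamma_q$, and one may take $\bar\gamma=\Delta(b)$.

There is also a consequence for the continuation method with $p$. It solves a new Huber problem after a reduction of the type called Case 1 by Pinar and Chen. This case occurs only if the equations $r_i(x)=0$ for the active rows are inconsistent, which by Theorem 1 requires $\gamma\ge\Delta(b)$. In their implementation, each such reduction multiplies $\gamma$ by at most $0.9$. Starting from $\gamma^0$, there are thus at most $1+(\log(\gamma^0/\Delta))_+/\log(10/9)$ of them. Integration of (4) gives $\mathbb E(\log(\sigma/\Delta))_+=O(n\log(2m/n))$, and we have the following result.

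COROLLARY 1 Under the assumptions of Theorem 2, the expected number of Case 1 reductions is $O\bigl(n\log(2m/n)+\mathbb E(\log(\gamma^0/\sigma))_+\bigr)$, with an absolute constant.

## 4. Systems that attain the bound

We make the dual solution determine one primal coordinate to high accuracy. Smoothing displaces that coordinate by an amount of order $\gamma$, so it cannot leave the dual solution unchanged unless $\gamma$ is very small.

### 4.1 Approximation of a parabola

The inequalities below are a variant of the deformed products of Amenta & Ziegler (1999). Bach *et al* (2025) showed that such products can project onto polygons with equally spaced vertices on a parabola. The use of folding to approximate a conic is due to Ben-Tal & Nemirovski (2001). We need a version that tolerates errors in the right-hand side, and we prove it directly.

Let $d\ge1$ and $k\ge2$ be integers, and put $K_l=k^l$ and $K=K_d$. The unknowns are $u_l,w_l$ for $1\le l\le d$, and we fix $u_0=\frac12$ and $w_0=\frac14$. Define
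$$L_l(v)=w_l-2vu_l+v^2,\qquad f_l(v)=\mathrm{dist}(v,2K_{l-1}\mathbb Z).$$
The function $f_l$ folds $[0,K_l]$ onto $[0,K_{l-1}]$. The quantities
$$\rho_{lc}=L_{l-1}(f_l(cK_{l-1}))-L_l(cK_{l-1}),\qquad 1\le l\le d,\quad c=0,\dots,k,$$
are affine functions of the unknowns.

LEMMA 5

(a) For all values of the unknowns and all $v\in[0,K]$, we have $L_d(v)\ge-\sum_l\max_c\rho_{lc}$.

(b) For every $u\in[0,K]$ and $\eta\ge0$, there is a point with $u_d=u$ and $w_d=u^2+\frac14+d\eta$ at which $u_l\in[0,K_l]$ and $\rho_{lc}\le-\eta$ for all $l,c$.

*Proof.* Between consecutive multiples of $K_{l-1}$, the function $f_l$ has slope $\pm1$. The quadratic terms in $L_{l-1}(f_l(v))-L_l(v)$ therefore cancel, and this difference is affine there. Hence
$$L_l(v)\ge L_{l-1}(f_l(v))-\max_c\rho_{lc}\qquad\text{on }[0,K_l].$$
Iterating and using $L_0(v)=(v-\frac12)^2\ge0$ proves (a).

For (b), put $u_{l-1}=f_l(u_l)$ for $l=d,\dots,2$, and $w_l=u_l^2+\frac14+l\eta$ for $l\ge1$. Then $L_l(v)=(v-u_l)^2+\frac14+l\eta$ for $l\ge1$. For $l\ge2$, the claim follows because $f_l$ is 1-Lipschitz. For $l=1$, it follows from $L_0(0)=L_0(1)=\frac14$. □

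### 4.2 The construction

Let $K\ge12$, $0<\tau\le1$, $\alpha=2\tau/K$ and $\beta=\tau/K^2$. Define $Ax\le\bar b$ by three groups of inequalities:
$$
\begin{aligned}
&\text{(I)}&8d\,\rho_{lc}&\le0&&\text{for all } l,c,\\
&\text{(II)}&\beta L_d(K)+2&\le0,\\
&\text{(III)}&\alpha(u_d-K/4)&\le0&&\text{repeated }\mu\text{ times.}
\end{aligned}
$$
Group (I) is block triangular with diagonal blocks of rank 2, so $A$ has rank $2d$. Write $b=\bar b+\xi$, and let $\xi_0$ be the entry of $\xi$ in row (II).

The system is inconsistent for all $\xi\in[0,1]^m$. Indeed, if the perturbed rows (I) hold, then $L_d(K)\ge-\frac18$ by Lemma 5(a), and the perturbed row (II) fails.

LEMMA 6 Let $\|\xi\|_\infty\le2$, let $(x,y)$ be an optimal pair, and let $\theta$ be the sum of the $y_i$ over group (III). Then, for every $v\in[1,K-1]$,
$$u_d\ge v\ \Rightarrow\ K(1-\theta)>v-1,\qquad u_d\le v\ \Rightarrow\ K(1-\theta)<v+1 .$$

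*Proof.* Let $H$ be the sum of the terms $(r_i)_+$ in groups (I) and (II). Let $\Phi(u)$ be its infimum over the points with $u_d=u$. This is a finite convex function. We first show that, for some constant $c_0$,
$$\bigl|\Phi(u)/\beta-(u-K)^2-c_0\bigr|\le\tfrac38\qquad\text{for }0\le u\le K. \tag{6}$$

Since $\beta\le8d$, a row of group (I) satisfies
$$(r_i)_+\ge\frac{\beta}{8d}\,r_i\ge\beta\Bigl(\rho_{lc}-\frac1{4d}\Bigr).$$
Use this for a row attaining $\max_c\rho_{lc}$ at each level $l$, and add the residual of row (II). Since $L_d(K)=(u-K)^2+L_d(u)$ when $u_d=u$, Lemma 5(a) gives
$$\Phi(u)\ge\beta\bigl((u-K)^2-\tfrac14\bigr)+2-\xi_0 .$$
The point in Lemma 5(b) with $\eta=1/(4d)$ satisfies all perturbed rows (I). It gives
$$\Phi(u)\le\beta\bigl((u-K)^2+\tfrac12\bigr)+2-\xi_0 .$$
This proves (6).

Comparing the values at $v-1$, $v$ and $v+1$, we see that every subgradient of $\Phi/\beta$ at $v$ is within $\frac74$ of $2(v-K)$.

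For any $x'$ we have $(r_i(x'))_+\ge y_ir_i(x')$, with equality at $x'=x$ by (2). Summing over groups (I) and (II) and using $A^Ty=0$ gives
$$H(x')\ge H(x)-\theta\alpha(u_d'-u_d).$$
Hence $-\theta\alpha/\beta=-2K\theta$ is a subgradient of $\Phi/\beta$ at $u_d$. Both implications now follow from the monotonicity of subgradients. □

LEMMA 7 Let $\xi\in[0,1]^m$. Suppose that the least entry of $\xi$ in group (III) occurs at a single index $i$, and that $\xi_i\le\tau$. If a smoothing of reach 1 and curvature at most $1/\gamma$ is exact, then
$$\Bigl|\varphi_i'(0)-\frac34+\frac{\xi_i}{2\tau}\Bigr|<\frac1K\Bigl(1+\frac{4\tau}\gamma\Bigr). \tag{7}$$

*Proof.* Put $U=K/4+\xi_i/\alpha$. Then $U\in[K/4,3K/4]\subseteq[3,K-3]$, and row $i$ has residual $\alpha(u_d-U)$. Let $\hat x$ be a smoothed minimizer for which $\hat y$ is dual optimal. Let $x\in X(b)$, and define $\theta$ from $\hat y$.

Apply Lemma 6 to $(x,\hat y)$ with $v=U$. If $u_d<U$, then $\theta=0$ by (2), and we get $K<U+1$. If $u_d>U$, then $\theta\ge1$, and we get $U<1$. Both are false, so $u_d=U$. The other rows of group (III) are then strictly satisfied. Therefore
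$$\theta=\hat y_i,\qquad |K(1-\theta)-U|<1. \tag{8}$$

By Lemma 1, the pair $(\hat x,\hat y)$ is optimal for a right-hand side within distance 2 of $\bar b$. So Lemma 6 applies to it with the same $\theta$. Taking $v=U\pm2$ and using (8), we find $|\hat u_d-U|<2$. Thus $|r_i(\hat x)|<2\alpha$, and
$$|\theta-\varphi_i'(0)|\le\frac{2\alpha}\gamma=\frac{4\tau}{K\gamma}.$$
Since $1-U/K=\frac34-\xi_i/(2\tau)$, this and (8) give (7). □

THEOREM 3 Let $n\ge2$, $m\ge\max\{2n,16\}$, $K=\lfloor m/n\rfloor^{\lfloor n/2\rfloor}\ge12$, $0<R\le m/8$ and $\sigma>0$. There are an $m\times n$ matrix $A$ of rank $n$ and a vector $\bar b$ with the following property. If $b$ is uniform in $\bar b+[0,\sigma]^m$, then (1) is inconsistent, and every smoothing of reach $\sigma$ and curvature at most $1/\gamma$ satisfies
$$\Pr\{\varphi\text{ is exact}\}\le\exp(-R)+\frac{4R}K+\frac{128R^2\sigma}{mK\gamma}. \tag{9}$$
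The smoothing may differ from row to row and may depend on $A$ and $\bar b$, but not on the noise.

*Proof.* By scaling, assume $\sigma=1$. Take $d=\lfloor n/2\rfloor$ and $k=\lfloor m/n\rfloor$. If $n$ is odd, add an unknown $x_n$ and the row $x_n\le0$; this part of the problem separates from the rest. Give all remaining rows to group (III). Since $d(k+1)\le3m/4$, we have $\mu\ge m/4-2\ge m/8$. Put $\tau=R/\mu$.

The hypothesis of Lemma 7 on $\xi$ fails with probability $(1-\tau)^\mu\le\exp(-R)$. For each of the $\mu$ possible indices $i$, condition (7) confines $\xi_i$ to a fixed interval of length $4\tau(1+4\tau/\gamma)/K$. These events have total probability at most
$$\frac{4R}K+\frac{16R^2}{\mu K\gamma},$$
which proves (9). □

COROLLARY 2 Fix $n\ge2$ and $\varepsilon\in(0,1)$, and let $b$ be uniform in $\bar b+[0,\sigma]^m$. There are constants $c,C>0$, depending only on $n$ and $\varepsilon$, such that the following hold for all large $m$.

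(a) For every $A$ of rank $n$ and every $\bar b$, both $\gamma_p$ and $\gamma_q$ are at least $c\sigma m^{-\lfloor n/2\rfloor-1}$ with probability at least $1-\varepsilon$.

(b) For some $A$ of rank $n$ and some $\bar b$, both are at most $C\sigma m^{-\lfloor n/2\rfloor-1}$ with probability at least $1-\varepsilon$.

*Proof.* Part (a) follows from Theorems 1 and 2. For (b), take $R=\log(6/\varepsilon)$ and $\gamma=768R^2\sigma/(\varepsilon mK)$. For large $m$ we have $\gamma\le\sigma$, and each term in (9) is at most $\varepsilon/6$. Apply (9) to $p$ and to $q$. □

When $n$ grows with $m\ge2n$, the scales in Theorems 2 and 3 differ by a factor $2^{O(n)}$ that does not depend on $m$. The proof of Theorem 3 uses the fact that the least of $\mu$ uniform variables is of order $1/\mu$. Theorem 2 also covers Gaussian noise, but we have not determined the sharp exponent in that case.

### 4.3 Weighted objective functions

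Now consider $\sum_i\omega_i(r_i(x))_+$ with weights $\omega_i>0$, smoothed as $\sum_i\omega_i\varphi_i(r_i(x))$. The dual minimizes $\sum_i\omega_ib_iy_i$ subject to $\sum_i\omega_iy_ia_i=0$ and $0\le y\le e$. Conditions (2), Lemmas 1 and 2, and Theorem 1 hold with the same proofs. The next result shows that Theorem 2 does not. The number of pieces in its construction, of order $m^n$, is the one found by Rörig *et al* (2009) for planar sections of zonotopes.

THEOREM 4

(a) Under the assumptions of Theorem 2, and for all positive weights,
$$\Pr\{\Delta(b)\le t\}\le2(n+1)\binom m{n+1}\frac t\sigma .$$

(b) Let $n\ge1$, $m\ge\max\{4n,16\}$, $K=\lfloor m/(2n)\rfloor^n\ge12$ and $0<R\le m/8$. There are $A$ of rank $n$, $\bar b$ and positive weights for which (9) holds, with the noise and smoothings of Theorem 3.

*Proof.* Up to scaling there are at most $\binom m{n+1}$ vectors $g=g_{B,i}$. For each, choose $j$ with $|g_j|=\|g\|_\infty$ and condition on the other entries of $b$. This gives $\Pr\{|g^Tb|\le t\|g\|_1\}\le2(n+1)t/\sigma$, and (a) follows.

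For (b), assume $\sigma=1$ and take $d=n$ and $k=\lfloor m/(2n)\rfloor$. The weights allow us to eliminate the unknowns $w_l$. For $0\le c<k$, put
$$\delta_{lc}=\rho_{l,c+1}-\rho_{lc}=\begin{cases}2K_{l-1}\,(u_l-u_{l-1}-cK_{l-1}),&c\text{ even},\\ 2K_{l-1}\,(u_l+u_{l-1}-(c+1)K_{l-1}),&c\text{ odd}.\end{cases}$$
Regard $w_l=w_{l-1}+\sum_c(\delta_{lc})_+$ as a function of $u_1,\dots,u_l$. Since $\rho_{l0}=w_{l-1}-w_l$, all the $\rho_{lc}$ are then nonpositive. Lemma 5(a) gives $w_d\ge u_d^2$ for $u_d\in[0,K]$.

If $u_{l-1}\in[0,K_{l-1}]$, then $\delta_{lc}$ is nonincreasing in $c$. In that case $\sum_c(\delta_{lc})_+$ is the least increment $w_l-w_{l-1}$ that makes all $\rho_{lc}$ nonpositive. Hence, at the values $u_l$ of Lemma 5(b) with $\eta=0$, we have $w_d\le u_d^2+\frac14$.

Replace groups (I) and (II) by
$$16dk\,\delta_{lc}\le0\quad\text{with weight }\frac\beta{16dk},\qquad \beta\bigl(\tfrac14-2Ku_d+K^2\bigr)+3\le0\quad\text{with weight }1 .$$
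Keep group (III) with weight 1 and $\mu=m-nk-1\ge m/8$, and put $\tau=R/\mu$. The rows $\delta_{l0}$ show that the rank is $n$.

Let $\|\xi\|_\infty\le2$ and $u_d\in[0,K]$. The new row (II) then has nonnegative residual. The weighted sum $H$ over the first two groups thus differs from $\beta L_d(K)+3-\xi_0$ by at most $\beta/8$. With the two bounds on $w_d$, this gives (6). The remaining arguments for Lemmas 6 and 7 and for (9) use these two groups only through (6), so they apply unchanged. □

For fixed $n$ and uniform noise, the worst-case order of the weighted threshold is therefore $\sigma m^{-n-1}$, in the sense of Corollary 2.

## 5. A well-conditioned example

The matrices of Section 4 have entries of very different sizes. We now show that this is not needed for an exponentially small threshold. The example uses a chain of inequalities of the kind introduced by Klee & Minty (1972).

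The unknowns are $u_0,\dots,u_d$ and $w_1,\dots,w_d$, and we set $w_{d+1}=0$. Let $Ax\le\bar b$ be the following system, with dual variables shown on the right:
$$
\begin{aligned}
w_1-3u_0&\le-3&&&&(y_0)\\
4u_0&\le0&&&&(\theta)\\
\pm48u_{l-1}-32u_l&\le32,&&1\le l\le d\qquad&&(y_l^\pm)\\
u_l+w_{l+1}-6w_l&\le0,&&1\le l\le d&&(z_l).
\end{aligned} \tag{10}
$$
Here $m=3d+2$ and $n=2d+1$, and each row has at most three nonzero entries.

THEOREM 5 The matrix in (10) has spectral condition number at most 20. If $d\ge12$, then for every $b$ with $\|b-\bar b\|_\infty\le1$ the system is inconsistent and
$$\max\{\gamma_p(b),\gamma_q(b)\}\le102\,(2/3)^d .$$

*Proof.* The paired rows contribute $2\sum_l(48^2u_{l-1}^2+32^2u_l^2)$ to $\|Ax\|_2^2$, so $\|u\|_2\le\|Ax\|_2/45$. The last group gives $5\|w\|_2\le\|Ax\|_2+\|u\|_2$. Together these imply $\|Ax\|_2\ge4.5\|x\|_2$. Bounding the four groups in order gives
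$$\|Ax\|_2^2\le(10+16+6656+50)\|x\|_2^2<83^2\|x\|_2^2 .$$
This proves the first statement.

If all rows except the first hold for $b$, then $u_0\le\frac14$ and $u_l\ge-\frac{33}{32}$ for $l\ge1$. Backward induction gives $w_l\ge-\frac12$. Thus $w_1-3u_0>-2$, and the first row fails. The system is inconsistent.

Next consider any dual feasible vector. Put $Y_l=32(y_l^++y_l^-)$ and $Y_{d+1}=0$. The equations $A^Ty=0$ imply
$$z_l=6^{-l}y_0,\qquad |Y_l-z_l|\le\tfrac32Y_{l+1},\qquad|4\theta-3y_0|\le\tfrac32Y_1 .$$
By backward induction,
$$\tfrac23z_l\le Y_l\le\tfrac43z_l,\qquad \tfrac23y_0\le\theta\le\tfrac56y_0 .$$
In particular, all components other than $y_0$ are at most $\frac56y_0$. The optimal value of **D** is negative, so an optimal vector has $y_0=1$; otherwise it could be scaled up. Its other components are then less than 1, and at each level at least one of $y_l^\pm$ is positive.

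Suppose that $p$ or $q$ is exact at some $\gamma\le1$. Let $\hat x$ be a smoothed minimizer and $x\in X(b)$. By Lemma 1, each of these points satisfies (2) with $\hat y$ for a right-hand side within distance 2 of $\bar b$. For that right-hand side, the second row is tight, and at each level both paired rows hold and one is tight. Hence
$$|u_0|\le\tfrac12,\qquad\bigl|u_l-(\tfrac32|u_{l-1}|-1)\bigr|\le\tfrac1{16},$$
and likewise for $\hat u$. By induction, $|u_l|$ and $|\hat u_l|$ are at most $\frac{17}{16}$. The differences $D_l=|\hat u_l-u_l|$ are therefore at most $\frac{17}8$.

In a row with $0<\hat y_i<1$ we have $r_i(x)=0$, whereas $r_i(\hat x)$ equals $\gamma\hat y_i$ for $p$ and $\gamma(2\hat y_i-1)$ for $q$. Since $\theta\ge\frac23$, the second row gives $D_0\ge\gamma/12$. A paired row with positive multiplier gives $32D_l\ge48D_{l-1}-\gamma$, that is,
$$D_l-\frac\gamma{16}\ge\frac32\Bigl(D_{l-1}-\frac\gamma{16}\Bigr).$$
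It follows that $\frac{17}8\ge D_d\ge(3/2)^d\gamma/48$, or $\gamma\le102(2/3)^d$.

For $d\ge12$ this bound is less than 1. So the parameter 1 is not exact, and neither is any larger one. □

For $d=110$ we obtain 332 inequalities in 221 unknowns on which the continuation method cannot stop before $\gamma<10^{-17}$, however each entry of $\bar b$ is changed by at most 1. The condition number in Theorem 5 is that of $A$ itself; the theorem makes no such claim for the submatrix of active rows.
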